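# ON NONCONVERGENCE OF DAMPED CONVEX MINORANT ALGORITHMS FOR INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## Summary

For every steplength $\alpha\in(0,1]$ we construct an interval censored sample, depending on $\alpha$, and an open set of initial values from which the convex minorant algorithm strictly increases the likelihood at every iteration but converges to a cycle. Hence the step-halving algorithm of Aragón and Eberly is not globally convergent, and no smaller first steplength chosen independently of the data repairs it. We also show that every cycle has period greater than $\max(2,\alpha^{-2})$.

*Key words and phrases.* Attracting cycle, convex minorant, interval censoring, line search, Newton–Jacobi method.

## 1 Introduction

The convex minorant (CM) algorithm is a standard method for computing the nonparametric maximum likelihood estimator (NPMLE) from interval censored data; see Groeneboom and Wellner (1992). Aragón and Eberly (1991) proved local convergence and observed that the Newton–Jacobi iterates underlying the algorithm can leave the parameter space. To obtain global convergence they proposed damping. Their implementation halves the step until the likelihood does not decrease. The convergence theorem they quote also requires certain directional derivatives to tend to zero, and this was not verified for the halving rule. Jongbloed (1998) proved global convergence under an Armijo-type line search, which demands a sufficient increase. Wellner and Zhan (1997) obtained it for a hybrid with the EM algorithm.

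For general objective functions it is classical that mere improvement is not enough, since the iterates can bounce between two points of equal value [Dennis and Schnabel (1983), Section 6.3]. Mascarenhas (2014), Bolte and Pauwels (2022) and Goujaud, Dieuleveut and Taylor (2023) give counterexamples for other methods by designing the objective function. In the censoring problem only the data can be chosen. To our knowledge, neither a counterexample nor a convergence proof has been given for the halving rule.

Let $t_1<\dots<t_r$ be inspection times and $x_i=F(t_i)$. Put $t_0=-\infty$, $t_{r+1}=\infty$, $x_0=0$ and $x_{r+1}=1$. If $w_{ij}$ observations are censored to $(t_i,t_j]$, the loglikelihood is

$$
\psi(x)=\sum_{i<j}w_{ij}\ln(x_j-x_i),\qquad x\in R=\{0\le x_1\le\dots\le x_r\le1\}, \tag{1}
$$

where the uninformative pair $(0,r+1)$ is omitted. We take (1) to be *reduced*: each of $t_1,\dots,t_r$ is both a left and a right endpoint of observed intervals. Then $\psi$ is strictly concave and has a unique maximizer $x^*$.

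Our main result, Theorem 10, says that for every $\alpha\in(0,1]$ there is a sample on which step halving from $\alpha$ fails for an open set of initial values. The first trial step is always accepted, the likelihood always increases, and the iterates converge to a cycle. The samples are very large and specially designed, and we give no bound on their size. If monotonicity of the likelihood is not required, attracting cycles occur almost surely in large samples from a suitable correctly specified model with finitely many possible inspection times (Corollary 8).

Section 2 describes the algorithm and shows that the two-point bounce is impossible for (1). Section 3 reduces the construction of an attracting cycle to a system of weak inequalities, which is solved in section 4. Section 5 treats the damped algorithm.

## 2 Convex Minorant Algorithm

Write $g_i=\partial\psi/\partial x_i$ and $b_i=-\partial^2\psi/\partial x_i^2$. We call $g_i$ the *force* on $x_i$. The Newton–Jacobi map with steplength $\alpha\in(0,1]$ is

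$$
T_\alpha(x)_i=x_i+\alpha\,g_i(x)/b_i(x). \tag{2}
$$

The CM step $C_\alpha(x)$ is the projection of $T_\alpha(x)$ onto $R$ in the least squares norm with weights $b_i(x)$. It equals $T_\alpha(x)$ whenever that point lies in $R$. The *halving algorithm with first steplength $\alpha$* moves to the first of $C_\alpha(x),C_{\alpha/2}(x),\dots$ at which $\psi$ is at least $\psi(x)$. Aragón and Eberly use $\alpha=1$. Arithmetic is exact throughout.

The following lemma limits what a counterexample can look like. Part (i) is a standard type of estimate for logarithmic barriers [Nesterov and Nemirovskii (1994)]. It shows that the sample must depend on $\alpha$.

**Lemma 1** *Let $n=\sum w_{ij}$ be the sample size.*

*(i) If $\alpha\le1/(4\sqrt n)$, the iterates of $C_\alpha$ converge to $x^*$ from every point at which $\psi$ is finite.*

*(ii) A nonconstant periodic orbit of $C_\alpha$ on which $\psi$ is finite has period $p>\max(2,\alpha^{-2})$.*

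**Proof.** Let $d=C_\alpha(x)-x$, $d_0=d_{r+1}=0$, and $u_{ij}=(d_j-d_i)/(x_j-x_i)$. The projection inequality gives

$$
\alpha\sum w_{ij}u_{ij}=\alpha\sum g_id_i\ \ge\ \sum b_id_i^2=\frac12\sum w_{ij}u_{ij}^2+\frac12\sum w_{ij}\frac{(d_i+d_j)^2}{(x_j-x_i)^2}. \tag{3}
$$

The last sum is positive unless $d=0$, because a chain of terms joins each variable to $x_0$.

(i) By (3) and Cauchy–Schwarz, $\sum w_{ij}u_{ij}^2\le4\alpha^2n\le1/4$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the step increases $\psi$ by at least $(\alpha^{-1}-2)\sum b_id_i^2$. The iterates therefore stay in a compact level set and $d\to0$. Every limit point is a fixed point of $C_\alpha$, hence equals $x^*$.

(ii) Sum (3) over a period. The successive values $u_1,\dots,u_p$ of some $u_{ij}$ then satisfy

$$
\sum_k\Big(u_k-\frac{u_k^2}{2\alpha}\Big)>0,\qquad \sum_k\ln(1+u_k)=0 .
$$

If $p=2$ and $s=1+u_1$, the first sum is at most $-(s-1)^4/(2s^2)$, a contradiction. In general $u-u^2/(2\alpha)\le\ln(1+u)$ for $u\ge\alpha-1$, so some $u_k<\alpha-1$. That index contributes less than $-(1-\alpha^2)/(2\alpha)$ to the first sum, and each other index contributes at most $\alpha/2$. Hence $p>\alpha^{-2}$. □

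## 3 Reductions

Fix $\alpha\in(0,1]$. A *system* consists of finitely many variables and constants, called *pins*, together with a function $\psi=\sum w\ln|z-z'|$. Here $z,z'$ range over the variables and pins, and the weights $w\ge0$ are real. Every variable occurs in some term. The domain is the open set on which the variables and pins keep a prescribed strict order, with a pin at each end. The map (2) is defined for systems. It commutes with affine changes of the line and is unchanged when $\psi$ is multiplied by a positive number.

A *cycle* is a nonconstant periodic sequence of points. An orbit of $T_\alpha$ of period $p$ is *attracting* if the derivative of $T_\alpha^p$ along it has spectral radius less than one. By the implicit function theorem, attracting cycles persist under perturbations of the map that are small in $C^1$.

Consider a step from $x$ to $x+d$. We call it a

- *jump* if $\alpha g_i(x)d_i>b_i(x)d_i^2$ for every $i$ with $d_i\ne0$;
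- *slide* if $g_i(x+d)\,d_i>0$ for every $i$ with $d_i\neq0$.

In a jump each variable takes its own fraction, between $0$ and $1$, of the step (2). Both properties survive small changes in the $g_i$ and $b_i$.

We first show that (2) can imitate any cycle of jumps. Each variable is replaced by two nearby variables whose distance controls their speed. The stabilization by periodic feedback on each coordinate is in the spirit of Anderson and Moore (1981).

**Lemma 2** *If some system has a cycle of jumps, then $T_\alpha$ has an attracting cycle for some system.*

**Proof.** *Preparing the cycle.* Denote the cycle by $x^0,x^1,\dots$. Declare the variables that never move to be pins. By adding terms of small weight between the variables and the first pin, we may assume that all $g_i(x^k)\ne0$. Replace each zero increment by a small increment with the sign of $g_i(x^k)$, and compensate in a nonzero increment of the same variable. Now every variable satisfies the strict jump inequality at every step. After a further small perturbation, each variable takes distinct values over one period.

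For small $\tau>0$, insert the three points $x^0+s\tau g(x^0)$, $s=1,2,3$, after $x^0$. These properties are preserved. Renumber the points, and let $p$ be the new period. Each increment can be written as

$$
x_i^{k+1}-x_i^k=\frac{\alpha g_i(x^k)}{b_i(x^k)+(a_i^k)^{-2}},\qquad a_i^k>0 .
$$

As $\tau\to0$, the numbers $a_i^0,a_i^1,a_i^2$ are of exact order $\sqrt\tau$, and the other $a_i^k$ have finite positive limits.

*Splitting the variables.* Replace $x_i$ by two variables $x_i^\pm=x_i\pm\epsilon a_i$. A term of weight $w$ between two variables becomes four terms of weight $w/2$. A term of weight $w$ between a variable and a pin becomes two terms of weight $w$. Add $4\epsilon^2\ln(x_i^+-x_i^-)$.

Also introduce $3p$ new pins $c$ to the right of all the others, and real numbers $\kappa_{ic}$ to be chosen. Add $2\epsilon|\kappa_{ic}|\ln(c-x_i^\pm)$, where the sign is that of $\kappa_{ic}$. Put

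$$
h_i(s)=\sum_c\frac{\kappa_{ic}}{s-c},\qquad \bar h_i(s)=\sum_c\frac{|\kappa_{ic}|}{s-c}.
$$

Up to $O(\epsilon^2)$, the numerator $g$ and the denominator $b$ in (2) for the variable $x_i^\pm$ are

$$
g_i+\epsilon\bar h_i\pm\epsilon\,(2/a_i-b_ia_i+h_i),\qquad
b_i+a_i^{-2}-\epsilon\bar h_i'\pm\epsilon\,(a_i\,\partial_ib_i-h_i').
$$

So in the coordinates $(x,a)$ the map $T_\alpha$ extends smoothly to $\epsilon=0$. With $t_i=a_i^2$ and $\beta_i=t_i/(1+b_it_i)$, the limit map is

$$
\hat x_i=x_i+\alpha\beta_ig_i,\qquad \hat a_i=A_i+H_i+H_i^*, \tag{4}
$$

where

$$
A_i=a_i\Big[1+\alpha\frac{2-b_it_i}{1+b_it_i}-\alpha\beta_i^2g_i\,\partial_ib_i\Big],\quad
H_i=\alpha\beta_ih_i(x_i),\quad H_i^*=\alpha\beta_i^2g_i\,h_i'(x_i).
$$

It suffices to make $(x^k,a^k)$ an attracting cycle of (4), and then take $\epsilon$ small.

*Choosing $h_i$.* The function $h_i$ is an arbitrary polynomial of degree less than $3p$ divided by $\prod_c(s-c)$. We may therefore prescribe $h_i,h_i',h_i''$ at the $p$ distinct points $x_i^k$. In the coordinates $(x,t)$,

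$$
\frac{\partial\hat t_i}{\partial t_i}=2\hat a_i\Big[\frac{\partial A_i}{\partial t_i}+\frac{H_i+2H_i^*}{t_i(1+b_it_i)}\Big], \tag{5}
$$

and $\partial\hat t_i/\partial x_i$ contains $h_i''$ with the nonzero coefficient $2\hat a_i\alpha\beta_i^2g_i$. At the $k$th point we can thus arrange that $\hat a_i=a_i^{k+1}$ and

$$
\Big(\frac{\partial\hat t_i}{\partial x_i},\frac{\partial\hat t_i}{\partial t_i}\Big)=
\begin{cases}\big(-1/(\alpha g_i(x^0)),\,-1\big),&k=0,1,\\ (0,0),&\text{otherwise.}\end{cases}
$$

Both $A_i$ and $t_i\,\partial A_i/\partial t_i$ are $O(a_i)$, uniformly as $\tau\to0$. For $k=0,1$ the numbers $a_i$ and $\hat a_i$ are of the same order. So (4) and (5) give $H_i,H_i^*=O(a_i+\hat a_i)$ at every step. For $j\ne i$ we have $\partial\hat t_i/\partial t_j=0$ and

$$
\frac{\partial\hat t_i}{\partial x_j}=2\hat a_i\Big[\partial_jA_i-(H_i+2H_i^*)\beta_i\,\partial_jb_i+H_i^*\frac{\partial_jg_i}{g_i}\Big]=O\big(\hat a_i(a_i+\hat a_i)\big).
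$$

Hence all $p$ Jacobian matrices remain bounded as $\tau\to0$. Those for $k=0$ and $k=1$ both tend to

$$
\begin{bmatrix}I&D\\-D^{-1}&-I\end{bmatrix},\qquad D=\mathrm{Diag}(\alpha g_i(x^0)),
$$

whose square is zero. The product over a period tends to zero, so the cycle is attracting for small $\tau$. □

**Lemma 3** *Suppose $T_\alpha$ has an attracting cycle of period $p$ for some system. For every open interval $I\subset(0,1)$ there is a loglikelihood (1), with all weights positive integers, for which $T_\alpha$ has an attracting cycle of period $p$ in the interior of $R$. All coordinates of this cycle and of $x^*$ lie in $I$.*

**Proof.** Move all pins into $I$ by an affine map, adjoin the pins $0$ and $1$, and give small positive weights to all missing terms. Then replace each pin $c\in I$ by a variable $z$, and add

$$
W\,[\,c\ln z+(1-c)\ln(1-z)\,]. \tag{6}
$$

As $W\to\infty$, the update of $z$ tends in $C^1$ to a function of $z$ alone, which fixes $c$ and has derivative $1-\alpha$ there. The limiting Jacobians are block triangular, so the cycle persists for large $W$.

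The terms other than (6) are nonpositive and do not depend on $W$. Hence the maximizer has $z\to c$ for each former pin. Its other coordinates lie between former pins, so they too are in $I$ for large $W$. Finally, approximate the weights by rationals and clear denominators. □

It is easier to design cycles when linear and quadratic terms are available. In a *network* the variables are divided into *clusters*, each of which keeps a prescribed strict order. The objective is a sum of

- a term $w\ln(z'-z)$, $w>0$, for each two consecutive members $z<z'$ of a cluster;
- linear terms;
- *springs* $-k(z-z')^2/2$, $k>0$, between variables in different clusters.

Forces, jumps and slides are defined as before.

**Lemma 4** *If some network has a cycle of jumps and slides, then some system has a cycle of jumps.*

**Proof.** Translate the $c$th cluster by $cD$, with $D$ large. Suppose a spring joins $z$ to a variable $z'$ whose translation is larger by $\Delta$. In the old coordinates, replace the spring by

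$$
k\Delta^2\ln(\Delta+z'-z)-k\Delta(z'-z).
$$

The first and second derivatives of this function tend to those of the spring as $D\to\infty$. Fix $D$ large. In the new coordinates, replace each linear term $\pm\lambda z$, $\lambda>0$, by $\lambda D'\ln(D'\pm z)$ with $D'$ large. Give small positive weights to all missing pairs. We obtain a system with pins $\pm D'$ in which each step is still a jump or a slide. Its function $\psi$ is strictly concave and has compact upper level sets.

It remains to divide a slide from $x$ to $x'$ into jumps. Let $Q$ be the box with opposite corners $x$ and $x'$. By concavity, $x'$ is the unique maximizer of $\psi$ in $Q$. For small fixed $s>0$, consider the iteration $y\mapsto\mathrm{proj}_Q(y+sg(y))$ started at $x$. It stays in $\{\psi\ge\psi(x)\}$, and a step $d$ increases $\psi$ by at least $|d|^2/(2s)$. So it converges to $x'$. It arrives after finitely many steps, because $g(x')$ points strictly out of $Q$ in each coordinate in which $x$ and $x'$ differ. If $sb_i<\alpha$ on the level set, every step is a jump. □

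The last reduction removes the need for strict inequalities in slides. A *link* $z\rhd z'$, with strength $S>0$ and offset $o$, is a term $-S(z-z'-o)_+$. The offset is zero unless one is mentioned. The link is *on* when $z>z'+o$, and it then exerts force $-S$ on $z$ and $+S$ on $z'$. Otherwise, including the case of equality, it exerts no force.

A *schedule* is a cycle in a network that may have links but has no springs. Each of its steps must be either a jump of variables belonging to no link, or a *shift*, in which all moving variables go in the same direction. The schedule is *admissible* if every shift from $x$ to $x+d$ satisfies

$$
g_i(x+d)\,d_i\ge0\quad\text{for all } i. \tag{7}
$$

All our jumps come from one calculation. Fix an integer $K>1+2/\alpha$. For the objective $\ln(z-y)+fy$, with $\ell=z-y$, we have $g_y=f-1/\ell$ and $b_y=1/\ell^2$. Hence

$$
f\ell\ge(K+1)/2\quad\Longrightarrow\quad \alpha g_y/b_y>\ell, \tag{8}
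$$

and $y$ can then jump to any point between its position and $z$.

**EXAMPLE 1.** Take a cluster $u<q$ with objective $\ln(q-u)+u/2-q$. Let $(u,q)$ move through

$$
(K-\tfrac12,K+\tfrac12)\to(-1,0)\to(-1,K)\to(K-\tfrac12,K)\to(K-\tfrac12,K+\tfrac12).
$$

We call the first step the *descent*. It ends with $g_u=-1/2$ and $g_q=0$. The third step is a jump by (8), and the fourth ends with $g_q=0$. Only the second step violates (7). An additional force $+1$ on $q$ at the end of that step would repair it.

**Lemma 5** *Suppose an admissible schedule contains the cluster of Example 1, moving as described once per period, with $u$ in no link. Then some network without links has a cycle of jumps and slides.*

**Proof.** *Removing the links.* Increase the offsets slightly, so that no link changes state and none is at equality at any point of the schedule. Given a link $z\rhd z'$, put $v=z'+o$. Replace the link by two new clusters $s_1<s_2$ and $s_4<s_3$ and the terms

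$$
\delta\ln(s_2-s_1)+\delta\ln(s_3-s_4)-S(s_3-s_4)-\frac{(z-s_1)^2+(s_2-s_3)^2+(s_4-v)^2}{2\delta}.
$$

At each point of the schedule, place the new variables so that the five successive differences in the list $z,s_1,s_2,s_3,s_4,v$ (each entry minus the next) are

$$
\delta f,\quad-\delta/f,\quad\delta f,\quad\delta/(S-f),\quad\delta f .
$$

Here $f$ is the unique number in $(0,S)$ for which these sum to $z-v$. The forces on the $s_i$ vanish. The forces on $z$ and $z'$ are $-f$ and $f$, which tend to those of the link as $\delta\to0$.

All five differences increase with $f$. So $s_i-v$ and $z-s_i$ both increase with $z-v$, and $s_i$ is an increasing function of each of $z$ and $v$. Shifts therefore remain shifts. Since $\max(f,S-f)\ge S/2$, there is a bound $Z$ on the absolute values of all variables, valid for all $\delta\le1$.

*Producing a variable with a large range.* Let $P$ be the number of steps in the schedule. Choose $N$ so that $\Lambda=K+N/2>2PZ+2$. Put $u_1=u$, and extend its cluster by variables $u_N<\dots<u_2<u_1$ with terms

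$$
\kappa^{i-1}\,[\,\ln(u_{i-1}-u_i)+u_i/2\,],\qquad i=2,\dots,N .
$$

The variable $u_i$ normally rests at $-i$. Just before the descent, $u_2,\dots,u_N$ move one after another to $u_i=K-i/2$. Each starts at distance at least $K+1$ from $u_{i-1}$. For small $\kappa$, these moves and the upward move of $u_1$ are jumps by (8). In the descent all $u_i$ return to $-i$, where the forces on them are strictly negative if $\kappa<1/2$. Thus $u_N+N$ equals $\Lambda$ just before the descent and equals $0$ otherwise.

*Making the inequalities strict.* Take $P$ copies of the whole construction. Each tick of time advances every copy by one of the original $P$ steps, and the copies are in $P$ different phases. In each tick exactly one copy is due to descend. The moves within a tick are ordered as follows.

1. That copy raises its variables $u_2,\dots,u_N$.
2. The copies due for a jump or an upward shift make it, one at a time.
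3. The first copy descends.
4. The remaining copies make their downward shifts, one at a time.

For every variable $z$ of copy $j$, other than the $u_i$, add

$$
-\frac\gamma2\sum_{j'\ne j}\big(u_N^{(j')}+N-z\big)^2-\frac{\gamma\Lambda}2\,z .
$$

Up to a constant, these are springs and linear terms. They exert on $z$ the force $\gamma[\pm\Lambda/2-(P-1)z]$, with the plus sign at the end of its upward shifts and the minus sign at the end of its downward shifts. This force has the direction of motion and size at least $\gamma$.

Choose $\gamma$ so small that, for all $\delta\le1$, the jumps and the strict inequalities for the $u_i$ are preserved. Then choose $\delta$ so small that the removal of the links changes each force by less than $\gamma$. Every shift is now a slide. □

## 4 Cycles

We now construct an admissible schedule. A jump can bring two variables arbitrarily close together, after which the logarithmic term pushes them apart with a large force. We need a way to use this surplus force at other times.

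An *excursion* of a variable that never jumps is a pair of its consecutive moves in opposite directions, with the second shorter than the first. We call these moves the *departure* and the *return*. The *depth* is the length of the return. Two excursions are *disjoint* if the intervals of steps from their departures to their returns do not meet.

**Lemma 6** *Let $S>0$, and let $E$ and $E'$ be excursions in a schedule. Suppose that $E=E'$, or that $E$ and $E'$ are disjoint and $E$ is strictly deeper. Then one can add variables, links and shifts to obtain a schedule with the following properties.*

*(i) The old variables make the same moves, in the same order.*

*(ii) Each new variable has force zero at the end of each of its moves.*

*(iii) A force of size $S$ against the motion is added at the end of the departure of $E$. A force of size $S$ along the motion is added at the end of the return of $E'$. All other forces on old variables at the ends of their own moves are unchanged.*

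*The only old variables that receive links are those making $E$ and $E'$.*

**Proof.** All new links have strength $S$, and each new variable is a cluster by itself. We describe the constructions for an upward departure; the downward case is the mirror image. Let $E'$ be the excursion $z_0\to z_1\to z_2$ of the variable $z$, so that $z_0<z_2<z_1$. Choose $z_0<l<l'<z_2$, and a resting point $\Pi$ above all positions of $z$.

If $E=E'$, add one variable $c$, resting at $\Pi$, and the link $z\rhd c$. Move $c$ to $l$ just before the departure, and back to $\Pi$ just after the return. The link is off at the ends of both moves of $c$. Among the moves of $z$, it is on exactly at the ends of the departure and the return. This proves the first case.

For the second case we attach a *cell* to $E'$. It consists of two variables $m,c$, resting at $\Pi$, and the links $z\rhd m$ and $m\rhd c$. Its moves are these.

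- A. Both $m$ and $c$ go to $l$.
- B. The variable $m$ goes to $z_1$.
- C. Together with the return of $z$, the variable $m$ goes to $l'$.
- D. Immediately afterwards, both $m$ and $c$ go to $\Pi$.

Steps A and B may be placed anywhere between the preceding move of $z$ and its departure. Both links are off after A and after D, and both are on after C. Among the moves of $z$, the link $z\rhd m$ is on only at the end of the return. So $z$ receives exactly the required help.

The only nonzero force at the end of a new move is the force $-S$ on $m$ after B. The moves A and B form an excursion of $m$ in the direction opposite to $E'$. Its depth $z_1-l$ can be taken arbitrarily close to the depth of $E'$. Thus a cell passes the need for help from the return of $E'$ to the return of this new excursion. We keep all new depths below that of $E$.

If $E$ and $E'$ have opposite directions, attach one cell, with A and B just before the departure of $E'$, and replace $E'$ by the new excursion. We may therefore assume that both depart upward. Now attach three cells in succession, each to the excursion created by the previous one, with the following timing.

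- Steps $\mathrm A_1,\mathrm B_1$ come just before the departure of $E'$.
- Steps $\mathrm A_2,\mathrm B_2$ come just after the return of $E$. This is allowed because $m_1$ rests from the end of $E'$ until $\mathrm A_1$.
- Step $\mathrm A_3$ comes just before the departure of $E$, and the upward move $\mathrm B_3$ is made together with that departure. This is allowed because $m_2$ rests from just after $\mathrm B_1$ until $\mathrm A_2$.

It remains to cancel the force $-S$ on $m_3$ after $\mathrm B_3$. Let $E$ be the excursion $y_0\to y_1\to y_2$ of the variable $y$. The positions of $m_3$ after $\mathrm A_3,\mathrm B_3,\mathrm C_3$ span an interval shorter than $y_1-y_2$. Choose an offset that translates them into $(y_2,y_1)$, add the link $y\rhd m_3$ with this offset, and take the resting point of the third cell sufficiently high. Steps $\mathrm C_3$ and $\mathrm D_3$ occur while $y=y_2$. So among all moves of $y$ and $m_3$, the new link is on only at the end of the departure of $E$. There it cancels the force on $m_3$ and exerts $-S$ on $y$. □

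**EXAMPLE 2.** Put

$$
M=8K+5,\qquad G=2^{-M},\qquad J=2^MK,\qquad f_j=2^{-j}-G/2 .
$$

Let $\epsilon>0$ be small, with $(2M+1)\epsilon<1$ and $\epsilon^2<G/2$. Take a cluster $v<y<z$ with objective

$$
\ln(z-y)+\epsilon^3\ln(y-v)-Gz+Gy/2+\epsilon^2v .
$$

One period consists of $2J$ rounds, indexed by $i=-J,\dots,J-1$. Round $i$ has the steps

$$
\mathrm a,\ \mathrm b,\ \mathrm c,\ \mathrm d_1,\ \mathrm e_1,\ \dots,\ \mathrm d_M,\ \mathrm e_M,\ \mathrm f .
$$

With $L=\max(i,0)$, the positions and forces after each step are as follows.

| step | motion | $z$ | $z-y$ | $y-v$ | forces |
|---|---|---|---|---|---|
| a | $z$ up | $0$ | $J+2^M$ | $\epsilon$ | $g_z>-G$ |
| b | $y$ up | $0$ | $\epsilon$ | $J+2^M$ | (jump) |
| c | $v$ up | $0$ | $\epsilon$ | $\epsilon$ | $g_v=0$ |
| $\mathrm d_j$ | all down | $-L+(j-1)\epsilon$ | $2^j$ | $\epsilon^3/f_j$ | $g_z=2^{-j}-G,\ g_y=0,\ g_v=\epsilon^2-f_j$ |
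| $\mathrm e_j$ | all up | $2^j-(j+1)\epsilon$ | $2^j$ | $\epsilon^3/f_j$ | as for $\mathrm d_j$ |
| f | all down | $-J$ | $2^M$ | $\epsilon$ | $g_z=g_v=0,\ g_y<0$ |

When $L=0$, the variable $z$ does not move in $\mathrm d_1$. Before step b we have $(G/2)(z-y)=(K+1)/2$, and the term involving $v$ adds only $\epsilon^2$ to $g_y$ and $\epsilon$ to $b_y$. So step b is a jump for small $\epsilon$, by (8).

Add the cluster of Example 1, and insert its four steps between $\mathrm e_M$ and f in one round. We remove all violations of (7) by repeated use of Lemma 6.

*The moves of $v$.* Each pair $(\mathrm d_j,\mathrm e_j)$ is an excursion of $v$, because the successive maxima of $v$ within a round decrease. Apply the case $E=E'$ with $S=f_j-\epsilon^2$. Then $g_v=0$ after both steps.

*The moves of $z$ in $\mathrm d_2,\dots,\mathrm d_M$.* For $1\le j<M$, the pair $(\mathrm e_j,\mathrm d_{j+1})$ in round $i$ is an excursion $E_{ij}$ of $z$. Its depth is

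$$
L+2^j-(2j+1)\epsilon>i+2^{j-1}. \tag{9}
$$

Apply the case $E=E'$ with $S=2^{-j-1}-G$, omitting the application when $S=0$. Then $g_z=0$ after $\mathrm d_{j+1}$. A surplus $g_z=2^{-j-1}$ remains after $\mathrm e_j$, and we may spend it by taking $E=E_{ij}$ in the second case of the lemma.

*The move of $z$ in $\mathrm d_1$.* In a round $i\ge1$, the pair $(\mathrm a,\mathrm d_1)$ is an excursion of $z$ of depth $i$. Its return needs help of size

$$
\tfrac12-G=\sum_{j=1}^{M-1}2^{-j-1}.
$$

For each $j$, supply $2^{-j-1}$ from $E_{i-2^{j-1},\,j}$. This excursion is disjoint from $(\mathrm a,\mathrm d_1)$, and it is deeper by (9).

*The remaining moves.* Each of the $2J$ pairs $(\mathrm f,\mathrm a)$ is an excursion of $z$ of depth $J$, and help $G$ suffices for its return. The first two steps of Example 1 form an excursion of $q$ of depth $K\le J$, and help $1$ suffices for its return. The total needed is $2JG+1=2K+1$.

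For each $j$, the $2^{j-1}$ excursions $E_{ij}$ with $i+2^{j-1}\ge J$ are still unspent. They are disjoint from the excursions just listed and, by (9), deeper than $J$. Their total surplus is

$$
\sum_{j=1}^{M-1}2^{j-1}\,2^{-j-1}=\frac{M-1}4=2K+1 .
$$

Dividing this surplus among the remaining returns makes the schedule admissible. Neither $y$ nor $u$ belongs to a link.

**Theorem 7** *For every $\alpha\in(0,1]$ there is an integer $p$ with the following property. For every open interval $I\subset(0,1)$ there is a loglikelihood (1), with all weights positive integers, for which $C_\alpha$ has an attracting cycle of period $p$ in the interior of $R$. Near this cycle $C_\alpha=T_\alpha$. All coordinates of the cycle and of $x^*$ lie in $I$.*

**Proof.** Apply Lemmas 5, 4, 2 and 3, in that order, to Example 2. □

These cycles survive sampling error. In the mixed case model [Schick and Yu (2000)], each subject is inspected at a random finite set of times, independent of the failure time. The loglikelihood again has the form (1).

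**Corollary 8** *For every $\alpha\in(0,1]$ there is a mixed case model, with finitely many possible inspection times, under which almost surely $C_\alpha$ has an attracting cycle for all sufficiently large sample sizes.*

**Proof.** Take $w$ and $x^*$ from Theorem 7. Let $n=\sum w_{ij}$ and $\pi_{ij}=w_{ij}/(n(x_j^*-x_i^*))$. Since all weights are positive, $x^*$ is interior and $g(x^*)=0$. This equation says that $\pi$ is a flow from $0$ to $r+1$. Its value is $\sum\pi_{ij}(x_j^*-x_i^*)=1$.

Let the inspection times be those visited by the Markov chain that starts at $0$ and has transition probabilities proportional to $\pi_{ij}$. This chain uses the pair $(i,j)$ with probability $\pi_{ij}$. If $F(t_i)=x_i^*$, the interval $(t_i,t_j]$ is then observed with probability $w_{ij}/n$. The result follows from the strong law of large numbers and the persistence of attracting cycles. □

## 5 Damped Convex Minorant Algorithm

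A cycle on which $\psi$ varies contains a step that the halving rule rejects. We first use symmetry to make $\psi$ constant on the cycle. We then add a slowly converging component that supplies a strict increase. The combination of a symmetric cycle with a decaying coordinate appears, for other methods, in Mascarenhas (2014).

**Lemma 9** *There is a reduced function (1) with rational weights for which $T_\alpha$ has an attracting cycle $\Gamma$ on which $\psi$ is constant. Both $\Gamma$ and $x^*$ lie in the interior of $R$. Each coordinate stays strictly on one side of $1/2$ throughout $\Gamma\cup\{x^*\}$.*

**Proof.** Take $p$ from Theorem 7, distinct odd primes $n_1,\dots,n_p$, and an irrational $s\in(0,1)$. For each $j$, divide $[0,1]$ into $n_j$ equal parts. Map $[0,1]$ affinely onto each part, alternately preserving and reversing orientation.

The images of $s$ under all these maps, the interior division points $i/n_j$, and the point $1/2$ are pairwise distinct. Choose an interval $I$ around $s$ so short that its images have disjoint closures, which avoid the division points and $1/2$. Let $\Psi$, with cycle $\xi^0,\dots,\xi^{p-1}$, be given by Theorem 7 for this $I$.

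Define $\Psi_j$ by placing a copy of $\Psi$ in each of the $n_j$ parts, with the ends of the part in the roles of $0$ and $1$. Treat each interior division point $c=i/n_j$ as a variable, and add the term (6) for it.

Consider configurations in which the division variables equal $i/n_j$ and all copies are images of the same point $\xi$. Adjacent copies are mirror images, so the force on each division variable is zero. Hence $T_\alpha$ preserves these configurations and acts on $\xi$ as it does for $\Psi$. Moreover,

$$
\Psi_j=n_j\Psi(\xi)+\text{constant}
$$

on them. The configuration built from the maximizer of $\Psi$ has zero gradient, so it maximizes $\Psi_j$.

Along the cycle, the Jacobian row of each division variable tends to $1-\alpha$ times the corresponding unit row as $W\to\infty$. The diagonal blocks of the copies are the Jacobians for $\Psi$. So the cycle is attracting for $\Psi_j$ when $W$ is a large integer.

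Let $\psi=\sum_j\Psi_j/n_j$, with a separate set of variables for each $j$. By the choice of $I$, all variables lie in one fixed strict order, both on the cycles and at the maximizer. The map $T_\alpha$ acts separately on the summands. Start the $j$th summand at phase $j$. The resulting cycle is attracting, and at time $k$

$$
\psi=\sum_{j=1}^p\Psi(\xi^{k+j})+\text{constant},
$$

with superscripts taken modulo $p$. This does not depend on $k$. □

**Theorem 10** *For every $\alpha\in(0,1]$ there are an interval censored sample, with reduced loglikelihood $\psi$ and $x^*$ in the interior of $R$, and a nonempty open set $U\subset R$ with the following property. For every $x^{(0)}\in U$, the iterates $x^{(k+1)}=T_\alpha(x^{(k)})$ remain in the interior of $R$, converge to a cycle, and satisfy*

$$
\psi(x^{(0)})<\psi(x^{(1)})<\psi(x^{(2)})<\cdots,\qquad \lim_{k\to\infty}\psi(x^{(k)})<\psi(x^*).
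$$

*They are therefore also the iterates of the halving algorithm with first steplength $\alpha$, which fails to converge from every point of $U$.*

**Proof.** Let $\psi_0$ and $\Gamma$ be given by Lemma 9, and let $\psi_0=c_0$ on $\Gamma$. There are $\lambda\in(0,1)$, $C>0$ and an open neighborhood $V$ of $\Gamma$ such that orbits starting in $V$ stay close to $\Gamma$, converge to it, and satisfy

$$
|\psi_0(T_\alpha^kx)-c_0|\le C\lambda^k\,\mathrm{dist}(x,\Gamma). \tag{10}
$$

For a small rational $\eta>0$, add two variables $z=(z_1,z_2)$ with

$$
\theta(z)=(\tfrac12-\eta)\,[\ln z_1+\ln(1-z_2)]+2\eta\ln(z_2-z_1).
$$

The maximizer is $z^*=(\frac12-\eta,\frac12+\eta)$. The Jacobian of $T_\alpha$ there is

$$
\begin{bmatrix}1-\alpha&\alpha\rho\\ \alpha\rho&1-\alpha\end{bmatrix},\qquad\rho=\frac{1-2\eta}{1+2\eta}.
$$

Choose $\eta$ so small that $(1-\alpha+\alpha\rho)^2>\lambda$ and that the old coordinates stay away from $[\frac12-\eta,\frac12+\eta]$. The map $T_\alpha$ is a contraction on a small open disk $V'$ around $z^*$.

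Put $\sigma(z)=z_1+z_2-1$. By symmetry the line $\sigma=0$ is invariant. So $\sigma(T_\alpha z)=\mu(z)\sigma(z)$, where $\mu$ is continuous and $\mu(z^*)=1-\alpha+\alpha\rho$. Shrinking $V'$, we get

$$
\sigma(T_\alpha^kz)^2\ge\lambda^k\sigma(z)^2,\qquad z\in V'. \tag{11}
$$

Let $d=T_\alpha z-z$, and let $b$ be the common value of $b_1$ and $b_2$ at $z^*$. Taylor's formula gives, as $z\to z^*$,

$$
\theta(T_\alpha z)-\theta(z)\ge\Big[b\Big(\frac1\alpha-\frac{1+\rho}2\Big)-o(1)\Big]|d|^2 .
$$

The leading coefficient is positive. Since $\theta''(z^*)$ is nonsingular, $|d|$ is at least a positive multiple of $|z-z^*|$. After shrinking $V'$ again, there is $c>0$ with $\theta(T_\alpha z)-\theta(z)\ge c\,\sigma(z)^2$ on $V'$.

By (10) and (11), the step from time $k$ to time $k+1$ increases $\psi_0+\theta$ by at least

$$
\lambda^k\,[\,c\,\sigma(z)^2-2C\,\mathrm{dist}(x,\Gamma)\,],
$$

where $(x,z)$ is the initial value. Let $U$ be the set of points in $V\times V'$ at which the bracket is positive. This set is open and nonempty. Its orbits converge to the cycle $\Gamma\times\{z^*\}$. The function $\psi_0+\theta$ is constant on this cycle and less than its maximum, since the unique maximizer is a fixed point. Multiplying $\psi_0+\theta$ by a common denominator of its weights gives the loglikelihood of a sample. □

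Ties among the inspection times are not essential. The program of Aragón and Eberly has a separate variable for each observed endpoint, and it fails in the same way. Split each $t_i$ into a block of distinct nearby times. Put the right endpoints first and the left endpoints after them, each group in increasing order of the index of the other endpoint.

Consider a vector that equals $x_i$ throughout block $i$. An endpoint of an interval of probability $\ell$ has weight $\ell^{-2}$. Its Newton–Jacobi value is $x_i+\alpha\ell$ for a right endpoint and $x_i-\alpha\ell$ for a left endpoint. These values are nonincreasing along the block and are not all equal. So every proper initial segment of the block has a weighted mean strictly larger than that of the whole block, which is $T_\alpha(x)_i$. When $T_\alpha(x)$ is interior, the convex minorant therefore pools exactly these blocks and returns $T_\alpha(x)$.

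Now take a point of $\Gamma\times V'$ with $\sigma\ne0$. This point and its image both lie in $U$. The strict inequalities above, and the strict increase of the likelihood, persist for nearby vectors in the unreduced simplex. Such vectors enter $U$ in one accepted step. Hence the unreduced algorithm also fails on an open set of initial values.

Theorem 10 relies on an exact symmetry. In contrast to Theorem 7, we do not claim that it survives perturbation of the data. It does not conflict with the convergence theorem of Jongbloed (1998), since a sufficient increase test eventually rejects the steps constructed here. It shows that this test cannot be replaced by a test for strict increase combined with any fixed, data-independent amount of damping.
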